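# The $L_2$ Rate of Convergence for Event History Regression when No Event Time is Observed

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A multi-state semi-Markov process has transition intensities that depend non-parametrically on duration and on external time-dependent covariates. The covariate path is recorded, but the state is seen only at the start and at one or a few later inspections, so that neither the times nor the number of the transitions is known. Global stability inequalities are proved which show that the intensities can nevertheless be recovered. They cover a single inspection at a random time. They also cover inspections at fixed times common to all subjects, where constant covariates would not identify the intensities. For functional ANOVA models of smoothness $p$, the minimax squared $L_2$ risk is found to be of order $n^{-2p/(2p+d^*)}$, up to a logarithm in one boundary case. The number $d^*$ is an explicit function of the interactions in the model and the roughness of the covariate paths, and it exceeds the highest order of interaction by at most two. For a Markov system with piecewise constant covariates, one inspection can give the same rate as the complete history.

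*Key words:* aliasing, ANOVA decomposition, current status data, inverse problem, minimax rate, panel data, semi-Markov process, time-dependent covariates

## 1. Introduction

Huang & Stone (1998) estimated the log-intensities of a semi-Markov event history as functions of duration and of time-dependent covariates. For a functional ANOVA model whose components are $p$-smooth and involve at most $d$ variables, they obtained the squared $L_2$ rate $n^{-2p/(2p+d)}$. Their likelihood uses the time and type of every transition. A panel survey or a clinical cohort often supplies much less. It reports the state of each subject at a few dates, although an external covariate, such as local unemployment or air pollution, may be on record throughout. This paper asks what can be learned from such data.

When the covariates are constant and the dates are fixed, there are two classical obstacles. The shape of a hazard function between two dates is not identifiable. Even a homogeneous Markov chain need not be identifiable, because a transition matrix can have several logarithms (Singer & Spilerman, 1976). We show that movement of the covariates can remove both obstacles, and we determine the resulting rate of convergence.

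Label the states $1,\dots,K$, and let $\mathcal D$ be the known, non-empty set of pairs $(w,y)$, $w\ne y$, for which a direct move from $w$ to $y$ can occur. Cycles are allowed. Time runs over $\mathcal T=[0,1]$, and the covariate process $\mathbf X$ has right-continuous paths in $\mathcal X=[0,1]^L$. Write $Y(t)$ for the state at time $t$ and $T_1<T_2<\cdots$ for the transition times, with $T_0=0$. Given $\mathbf X$, a system that entered $w$ at time $T_{\nu-1}$ moves to $y$ with intensity
$$\lambda_{wy}(t-T_{\nu-1},\mathbf X(t))=\exp\alpha_{wy}(t-T_{\nu-1},\mathbf X(t)).$$
The target is $\boldsymbol\alpha=(\alpha_{wy})_{(w,y)\in\mathcal D}$, whose entries are called its constituents. For each of $n$ independent subjects we observe $\mathbf X$, $Y(0)$, the inspection times and the states at those times. The joint law of $\mathbf X$, $Y(0)$ and the inspection times is unknown and does not involve $\boldsymbol\alpha$.

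Each covariate will be given a roughness index in $[0,2]$. It is $0$ for constant or piecewise constant paths, $\gamma$ for a stable-like process of index $\gamma$, and $2$ for a diffusion. Consider an ANOVA term whose roughest covariate has index $\gamma$. Our main finding is that losing the event times adds $\gamma$ to the effective dimension of this term if it does not involve duration, and adds $1+|\gamma-1|$ if it does.

The non-parametric theory of intensity regression on time-dependent covariates that we know of uses observed event times; see also Lee *et al.* (2021) and Bischofberger *et al.* (2023). Kooperberg & Clarkson (1997) adapted spline hazard regression to interval-censored survival times. For panel data, Kalbfleisch & Lawless (1985) treated parametric Markov models, and Titman & Sharples (2010) treated phase-type semi-Markov models. The closest asymptotic theory is that of Gu *et al.* (2024), who proved consistency and efficiency in proportional intensity models with linear covariate effects and normal random effects. There the time scale is calendar time, returns to a previous state are excluded, and the supports of the inspection times fill the study period. Identifiability with time-dependent covariates is one of their hypotheses.

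Several ideas used below have other origins. Brinch (2008) showed that time-dependent covariates can compensate for grouped durations, proving identification in a single-spell model with unobserved heterogeneity. Regression on integrals $\int f(t,\mathbf X(t))\,dt$ is the continuously additive model of Müller *et al.* (2013), for which Wang & Ruppert (2015) found optimal rates of prediction. For Markov systems our problem resembles the inversion of a non-abelian X-ray transform, with covariate paths in place of geodesics. The plan of combining a regression bound with a global stability inequality follows the treatment of that transform by Monard *et al.* (2021). The link between integrals along a reversible process and the dual of its Dirichlet norm goes back to Kipnis & Varadhan (1986).

Section 2 states the results, and section 3 collects tools. The stability inequalities are proved in section 4, the upper bound on the risk in section 5, and the lower bound in section 6. One calculation is left to the appendix.

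Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of Lebesgue measure, and $|\cdot|$ is the Euclidean norm of a vector or matrix. For random $W$, set $\|W\|_P^2=E|W|^2$. Squared norms of arrays are summed over constituents, except that $\|\cdot\|_\infty$ is the maximum. The norm $\|\cdot\|_{\rm Lip}$ is the sup norm plus the Lipschitz constant. A large number $M$ is fixed. The constants in $\lesssim$ and $\asymp$, and the generic constant $c$, depend only on $M,K,L,p$ and the roughness indices. In the inequalities of theorems 2.2–2.4 and of sections 5 and 6, they may also depend on the fixed inspection times.

## 2. Statement of results

### 2.1. Reduction to a linear problem

**Condition 1**

(i) *The process $\mathbf X$ is stationary;*
(ii) *$\mathbf X(t)$ has a density $\rho$ with $\rho\ge1/M$ and $\|\rho\|_{\rm Lip}\le M$;*
(iii) *$P(Y(0)=w\mid\mathbf X)\ge1/M$ for every non-absorbing state $w$.*

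For a candidate $\mathbf a$ for $\boldsymbol\alpha$, let $P_{\mathbf a}(t)$ be the random matrix with entries $P_{\mathbf a}(Y(t)=y\mid Y(0)=w,\mathbf X)$. Let $\mu$ be Lebesgue measure on $\mathcal T$ plus a unit mass at $1$. For a function or array $f$ on $\mathcal T\times\mathcal X$, set
$$\varphi_f(t)=\Big\|\int_0^t f(u,\mathbf X(u))\,du\Big\|_P,\qquad \|f\|_*^2=\int\varphi_f^2\,d\mu .$$
The matrix $P_{\mathbf a}(t)$ sums over all unobserved histories, with the duration clock reset at each transition. The first theorem shows that it nevertheless separates intensities as well as linear integrals along the covariate path do.

**Theorem 2.1**
*Suppose condition 1(i) holds and the constituents of $\mathbf a$ and $\mathbf b$ have Lipschitz norm at most $M$. Then*
$$\int\|P_{\mathbf a}(t)-P_{\mathbf b}(t)\|_P^2\,\mu(dt)\asymp\|e^{\mathbf a}-e^{\mathbf b}\|_*^2 .$$

Under condition 1(ii), the right side vanishes only if $\mathbf a=\mathbf b$.

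### 2.2. Inspection designs and stability

For a function $g$ on $\mathcal X$, let $\hat g_{\mathbf k}$, $\mathbf k\in\{0,1,\dots\}^L$, be its coefficients in the orthonormal tensor cosine basis. A subscript $\rho$ refers to $L_2(\rho)$.

**Condition 2**
*There is a non-negative self-adjoint operator $A$ on $L_2(\rho)$ such that*
$$E\{g(\mathbf X(r))h(\mathbf X(t))\}=\langle g,e^{-|t-r|A}h\rangle_\rho .$$
*For some $\gamma_1,\dots,\gamma_L\in[0,2]$, the form $\mathcal E(g)=\|A^{1/2}g\|_\rho^2\in[0,\infty]$ satisfies*
$$M^{-1}\sum_{\mathbf k}\psi_{\mathbf k}\hat g_{\mathbf k}^2\le\|g\|_\rho^2+\mathcal E(g)\le M\sum_{\mathbf k}\psi_{\mathbf k}\hat g_{\mathbf k}^2,\qquad\psi_{\mathbf k}=\sum_{l=1}^L(1+k_l)^{\gamma_l}.$$

The first part holds for a reversible Markov process with generator $-A$. The second part defines the roughness indices, as the following cases illustrate.

- A reversible reflecting diffusion with measurable, uniformly elliptic coefficients has $\gamma_l=2$.
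- A reversible jump process whose jump kernel is comparable to $|\mathbf x-\tilde{\mathbf x}|^{-L-\gamma}$, $0<\gamma<2$, has $\gamma_l=\gamma$.
- If the jump kernel is bounded above and below, the paths are piecewise constant and $\gamma_l=0$.
- Straight-line motion with a uniform start, an independent Cauchy velocity and reflection at $0$ and $1$ has $\gamma=1$. It is not Markov, but its bivariate distributions are those of the reflected Cauchy process.

Independent processes of these types can be combined, and constant covariates, which have index $0$, can be appended. The result also satisfies the next condition, which is needed only for fixed inspection times.

**Condition 3**
*The coordinates split as $\mathbf x=(\mathbf x',\mathbf z)$, where $\mathbf x'$ includes $x_1$ and $\mathbf z$ may be empty. The corresponding part $\mathbf Z$ of $\mathbf X(t)$ is constant in time, and $E\operatorname{var}\{g(\mathbf X(0))\mid\mathbf Z\}\le M\mathcal E(g)$ for all $g$.*

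Write $x_0$ for duration. Let $\mathcal S$ be a family of subsets of $\{0,\dots,L\}$ that is closed under taking subsets, with $d=\max_{s\in\mathcal S}\#(s)\ge1$. Let $H$ consist of the sums $\sum_{s\in\mathcal S}a_s$, where $a_s$ is a continuous function of $(x_l)_{l\in s}$. Fix $p>1$. The parameter set $\Theta=\Theta(M)$ consists of the arrays whose constituents lie in $H$, have Hölder norm of order $p$ at most $M$, and obey any restriction imposed by the design. We consider three designs.

*Design I (one random inspection).* The state is inspected at a time $C$. Given $\mathbf X$, this time is independent of the event history, and its distribution lies between $M^{-1}\mu$ and $M\mu$.

*Design II (fixed waves).* The state is inspected at fixed times $0=t_0<t_1<\dots<t_m=1$, whose spacings are at most $\Delta_0$. Condition 3 holds. The first covariate acts proportionally and monotonically: $\{0,1\}\notin\mathcal S$, and $\pm\partial a_{wy}/\partial x_1\ge1/M$ with a specified sign for each pair $(w,y)$.

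*Design III (one fixed inspection of a Markov system).* The state is inspected at time $1$. Condition 3 holds, $\mathbf X$ is Markov, and $\{0\}\notin\mathcal S$. Let $Q_{\mathbf a}(\mathbf x)$ be the generator matrix with off-diagonal entries $\exp a_{wy}(\mathbf x)$ on $\mathcal D$, and write $[D,Q]=DQ-QD$. We require that
$$\iint\big|[D,\,Q_{\mathbf a}(\mathbf x',\mathbf z)-Q_{\mathbf a}(\mathbf x'',\mathbf z)]\big|^2\,d\mathbf x'\,d\mathbf x''\ge|D|^2/M\tag{2.1}$$
for all $\mathbf z$ and all matrices $D$ with zero row sums whose off-diagonal entries vanish outside $\mathcal D$.

Inequality (2.1) holds for some $M$ if no state is absorbing and, for each $\mathbf z$, the intensities and the constant $1$ are linearly independent functions of $\mathbf x'$. Indeed, a matrix $D$ that makes the left side vanish then commutes with $\mathbf e_w(\mathbf e_y-\mathbf e_w)^{\rm T}$ for all $(w,y)\in\mathcal D$, where the $\mathbf e_w$ are the unit vectors. It is therefore diagonal, and hence zero. Compactness supplies $M$.

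Let $U$ comprise $\mathbf X$, $Y(0)$ and the inspection times. Let $R$ be the vector of indicators of the states found at the inspections, and set $\Psi(\mathbf a)=E_{\mathbf a}(R\mid U)$.

**Theorem 2.2**
*Suppose conditions 1 and 2 hold. There is a constant $\Delta_0>0$ such that, in each of the three designs,*
$$\|\mathbf a-\mathbf b\|_*\lesssim\|\Psi(\mathbf a)-\Psi(\mathbf b)\|_P,\qquad\mathbf a,\mathbf b\in\Theta .$$
*In the survival model, where $K=2$ and $\mathcal D=\{(1,2)\}$, one may take $\Delta_0=1$.*

From now on, $\Delta_0$ denotes the value that this theorem gives with $2M$ in place of $M$. It does not depend on $n$.

The additional hypotheses for fixed inspection times cannot simply be deleted. In a saturated survival model, one can add to the hazard a small function of duration that integrates to zero between successive waves, without changing the law of the data. This is the reason for requiring a proportional covariate. Next, let $S$ be a cyclic permutation matrix of order three, and take
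$$Q(x)=u(x)(S-I)+v(x)(S^{-1}-I),$$
with $u$ and $v$ large and increasing. The matrix $D=(2\pi/\sqrt3)(S-S^{-1})$ commutes with every $Q(x)$ and satisfies $e^D=I$. Thus $Q$ and $Q+D$ give the same transition matrix at time $1$ along every path. Design II excludes this aliasing through the bound on the spacings, and design III excludes it through (2.1).

### 2.3. Rates of convergence in functional ANOVA models

For $s\in\mathcal S$, let $\gamma_s$ be the largest $\gamma_l$ with $l\in s\setminus\{0\}$, or zero if there is no such $l$. Define
$$d(s)=\begin{cases}\#(s)+\gamma_s,&0\notin s,\\ \#(s)+1+|\gamma_s-1|,&0\in s,\end{cases}\qquad d^*=\max_{s\in\mathcal S}d(s).$$
Then $d\le d^*\le d+2$. We speak of the *boundary case* if the maximum is attained by a set $s$ with $0\in s$ and $\gamma_s=1$. Put $L_n=\log n$ in that case and $L_n=1$ otherwise.

**Theorem 2.3**
*Suppose conditions 1 and 2 hold and $2p(p-1)>d$. In each of the three designs there is an estimate $\hat{\boldsymbol\alpha}_n$, which uses no knowledge of the law of $U$ beyond $M$ and the roughness indices, such that*
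$$\sup_{\boldsymbol\alpha\in\Theta}E\|\hat{\boldsymbol\alpha}_n-\boldsymbol\alpha\|^2\lesssim(n/L_n)^{-2p/(2p+d^*)}.$$

**Theorem 2.4**
*Suppose conditions 1 and 2 hold and $\Theta(M/2)$ is non-empty. In each of the three designs, for large $n$,*
$$\inf_{\hat{\boldsymbol\alpha}}\sup_{\boldsymbol\alpha\in\Theta}E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|^2\gtrsim n^{-2p/(2p+d^*)}.$$
*This remains true if the law of $U$ is known and each inspection reveals the whole sequence of states visited so far.*

*Example (covariates of equal roughness).* Let $\gamma_l=\gamma$ for all $l$.

For a Markov system, $d^*=d+\gamma$. With piecewise constant covariates, the initial and final states therefore give the rate that Huang & Stone (1998) obtained from the complete history.

For an additive model that includes duration, $d^*=3$ for every $\gamma$. In particular, under design II a baseline hazard and all covariate effects can be estimated at the squared rate $n^{-2p/(2p+3)}$ from one binary outcome per subject, recorded at the same date for everyone.

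For the model with all interactions of order at most $d\ge2$, design I gives $d^*=d+1+|\gamma-1|$. Constant covariates and diffusions both cost two dimensions, whereas paths of index one cost only one. The reason is that a covariate oscillation of frequency $J$ appears along the path as a temporal oscillation of frequency about $J^\gamma$. It best offsets an oscillation of frequency $J$ in duration when $\gamma=1$.

Transitions from a state to itself were excluded because they may leave no trace in the state process. They can be allowed in designs I and II if each inspection also reports whether any transition has yet occurred. The proofs are unchanged once the event $\{Y(t)=y\}$ is replaced by $\{Y(t)=y,\ T_1\le t\}$ in $P_{\mathbf a}(t)$ and $R$.

The smoothness requirement in theorem 2.3 admits $p=2$ for $d\le3$ and $p=3$ for $d\le11$. We do not know whether it, or the logarithm in the boundary case, can be removed. The estimate is not adaptive, and its first stage is a search over a finite net. No claim is made about maximum likelihood or misspecified models.

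## 3. Preliminaries

Given times $0=t_0<\dots<t_m\le1$, a *record* $\omega$ lists the states visited during $[0,t_m]$ and the number of transitions in each interval $(t_{j-1},t_j]$. Let $p_\omega(\mathbf a)$ be its conditional probability given $\mathbf X$ and its initial state. When two candidates $\mathbf a$ and $\mathbf b$ are under discussion, write
$$\varphi=\varphi_{e^{\mathbf a}-e^{\mathbf b}},\qquad\Phi(t)=\int_0^t\varphi(u)\,du,\qquad\delta(t)=\|P_{\mathbf a}(t)-P_{\mathbf b}(t)\|_P .$$

**Proposition 3.1**
*Under the assumptions of theorem 2.1,*
$$\delta(t)\lesssim\varphi(t)+\Phi(t),\qquad\varphi(t)\lesssim\delta(t)+\Phi(t),\qquad t\in\mathcal T.\tag{3.1}$$
*Moreover, with $\Delta=\min_j(t_j-t_{j-1})$,*
$$E\sum_\omega\frac{\{p_\omega(\mathbf a)-p_\omega(\mathbf b)\}^2}{p_\omega(\mathbf b)}\lesssim\frac{t_m}{\Delta^2}\Big\{\sum_{j=1}^m\varphi(t_j)+\frac{\Phi(t_m)}\Delta\Big\}^2.\tag{3.2}$$
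*The constants depend only on $K$ and $M$.*

*Proof.* See the appendix.

Conditions 1 and 2 are assumed in the rest of this section. Put $B=I+A$ and, for functions on $\mathcal X$, set $\|g\|_\pm=\|B^{\pm1/2}g\|_\rho$.

**Lemma 3.1**

(i) $\|vg\|_\pm\lesssim\|v\|_{\rm Lip}\|g\|_\pm$.
(ii) *If $J_l\ge1$ and $\|\partial_lg\|\lesssim J_l\|g\|$ for all $l$, then $\|g\|_+^2\lesssim\max_lJ_l^{\gamma_l}\|g\|^2$.*
(iii) *If $J\ge1$ and, for some $l$, $|\langle g,h\rangle|\lesssim J^{-1}\|g\|(\|h\|+\|\partial_lh\|)$ for all smooth $h$, then $\|g\|_-^2\lesssim J^{-\gamma_l}\|g\|^2$.*

*Proof.* Set $|g|_{l,\gamma}^2=\sum_{\mathbf k}(1+k_l)^\gamma\hat g_{\mathbf k}^2$. This equals $\|g\|^2$ for $\gamma=0$ and is comparable to $\|g\|^2+\|\partial_lg\|^2$ for $\gamma=2$. Multiplication by $v$ is bounded in these two norms. By interpolation between weighted $\ell_2$ spaces, it is bounded for $0<\gamma<2$ as well. Summing over $l$ gives (i) for $\|\cdot\|_+$, and duality gives it for $\|\cdot\|_-$.

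Taking $v=\rho^{\pm1}$, we find that $\|g\|_-\asymp\sup_h\langle g,h\rangle/\|h\|_+$. Hence
$$\|g\|_-^2\asymp\sum_{\mathbf k}\hat g_{\mathbf k}^2/\psi_{\mathbf k}\le|g|_{l,-\gamma_l}^2 .$$
The hypotheses of (ii) and (iii) say that $|g|_{l,2}\lesssim J_l\|g\|$ and $|g|_{l,-2}\lesssim J^{-1}\|g\|$, respectively. Both conclusions follow from Hölder's inequality, $|g|_{l,\pm\gamma}\le\|g\|^{1-\gamma/2}|g|_{l,\pm2}^{\gamma/2}$. ∎

For a function $g$ on $\mathcal T\times\mathcal X$, write $g_t=g(t,\cdot)$. If $g$ and $\partial_tg$ are square-integrable, set
$$[\![g]\!]^2=\|g_0\|^2+\|g_1\|^2+\int_0^1\big(\|g_t\|_+^2+\|\partial_tg_t\|_-^2\big)\,dt .$$

**Lemma 3.2**
*For square-integrable $f$ and Lipschitz $v$ on $\mathcal T\times\mathcal X$,*
$$\|f\|_*^2\asymp\iint\langle f_r,e^{-|t-r|B}f_t\rangle_\rho\,dr\,dt\asymp\sup_g\frac{\langle f,g\rangle^2}{[\![g]\!]^2},\tag{3.3}$$
$$\|vf\|_*\lesssim\|v\|_{\rm Lip}\|f\|_* .\tag{3.4}$$

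*Proof.* For $\beta\ge1$, direct integration shows that $e^{-\beta|t-r|}$ is the reproducing kernel for the squared norm
$$n_\beta(g)=\tfrac12\{g(0)^2+g(1)^2\}+\tfrac12\int_0^1(\beta g^2+g'^2/\beta).$$
Consequently, for $h\in L_2(\mathcal T)$,
$$\iint e^{-\beta|t-r|}h(r)h(t)\,dr\,dt=\sup_g\Big(\int hg\Big)^2\Big/n_\beta(g),\tag{3.5}$$
and the supremum is attained at $g(t)=\int e^{-\beta|t-r|}h(r)\,dr$.

Now $n_1(g)\asymp g(1)^2+\int g'^2$. With the latter denominator, integration by parts shows that the supremum equals $\int(\int_0^th)^2\mu(dt)$. Apply this to $h(t)=f(t,\mathbf X(t))$ and take expectations. Condition 2 gives the first equivalence in (3.3).

By the spectral theorem, $B$ is unitarily equivalent to multiplication by a function $\beta\ge1$. Apply (3.5) pointwise in this representation. The Cauchy–Schwarz inequality and the displayed maximizer give the second equivalence, with $\langle f,\rho g\rangle$ in the numerator.

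Finally, lemma 3.1(i) and the bound $\|(\partial_tv_t)g_t\|_-\lesssim\|v\|_{\rm Lip}\|g_t\|_+$ imply that $[\![vg]\!]\lesssim\|v\|_{\rm Lip}[\![g]\!]$. This allows $\rho$ to be dropped from the numerator, and it also proves (3.4). ∎

For $\mathbf a,\mathbf b\in\Theta$, each constituent satisfies $e^a-e^b=(a-b)\int_0^1e^{\theta a+(1-\theta)b}\,d\theta$. The last factor and its reciprocal have bounded Lipschitz norms. Thus
$$\|e^{\mathbf a}-e^{\mathbf b}\|_*\asymp\|\mathbf a-\mathbf b\|_* .\tag{3.6}$$

We next introduce the approximating spaces. Fix an integer degree that is at least $p$. Let $V_0$ be the constants on $[0,1]$. For $j\ge1$, let $V_j$ be the splines of that degree with simple knots at the multiples of $2^{-j}$. We use the following standard facts (Schumaker, 1981; de Boor, 1976).

- Members of $V_j$ satisfy $\|g'\|\lesssim2^j\|g\|$ and $\|g\|_\infty\lesssim2^{j/2}\|g\|$.
- The $L_2$ distance from a smooth $h$ to $V_j$ is $\lesssim2^{-j}\|h'\|$.
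- The sup distance from $h$ to $V_j$ is $\lesssim2^{-jp}$ times the Hölder norm of $h$ of order $p$.
- The orthogonal projections onto $V_j$ are uniformly bounded in the sup norm.

Put $W_0=V_0$ and $W_j=V_j\ominus V_{j-1}$. For $\mathbf j=(j_0,\dots,j_L)$, let $\Pi_{\mathbf j}$ be the orthogonal projection onto $W_{\mathbf j}=\bigotimes_lW_{j_l}$. This space has dimension $\lesssim2^{|\mathbf j|}$, where $|\mathbf j|=\sum_lj_l$.

For $J\ge2$ a power of two, let $\mathcal J(J)$ be the set of $\mathbf j$ with $\{l:j_l>0\}\in\mathcal S$ and all $2^{j_l}\le J$. Set $G_J=\bigoplus_{\mathbf j\in\mathcal J(J)}W_{\mathbf j}\subset H$, and let $\Pi^J$ be the orthogonal projection onto $G_J$. On $H$, this projection agrees with the tensor product of the univariate projections. Therefore
$$\|\mathbf a-\Pi^J\mathbf a\|_\infty\lesssim J^{-p},\qquad\mathbf a\in\Theta.\tag{3.7}$$
Define
$$\sigma_{\mathbf j}=\max_{l\ge1}2^{j_l\gamma_l},\qquad\kappa_{\mathbf j}=\sigma_{\mathbf j}+4^{j_0}/\sigma_{\mathbf j},\qquad N_J=\sum_{\mathbf j\in\mathcal J(J)}2^{|\mathbf j|}\kappa_{\mathbf j}.$$
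The number $N_J$ plays the part that the dimension of $G_J$ plays for complete data.

**Lemma 3.3**

(i) $\|\Pi_{\mathbf j}f\|^2\lesssim\kappa_{\mathbf j}\|f\|_*^2$ *and* $\|\Pi^Jf\|\lesssim J\|f\|_*$.
(ii) *$N_J\lesssim J^{d^*}$, with an additional factor $\log J$ in the boundary case.*
(iii) *$\|\Pi^Jf\|_\infty\le J^{d^*/2+o(1)}\|f\|_*$ as $J\to\infty$, uniformly in $f$.*

*Proof.* Let $g\in W_{\mathbf j}$. The sections $g_t$ and $\partial_tg_t$ belong to $\bigotimes_{l\ge1}W_{j_l}$. The spline facts verify the hypotheses of lemma 3.1(ii) and (iii) for these sections, with $2^{j_l}$ in coordinate $l$. Hence
$$[\![g]\!]^2\lesssim(2^{j_0}+\sigma_{\mathbf j}+4^{j_0}/\sigma_{\mathbf j})\|g\|^2\lesssim\kappa_{\mathbf j}\|g\|^2 .$$
For $g\in G_J$, we have $[\![g]\!]\lesssim\|g\|+\sum_{l=0}^L\|\partial_lg\|\lesssim J\|g\|$. Now (3.3) gives (i).

For (ii), consider the indices with support $s$. The terms $2^{|\mathbf j|}\sigma_{\mathbf j}$ sum to $O(J^{\#(s)+\gamma_s})$. If $0\notin s$, they dominate the terms $2^{|\mathbf j|}4^{j_0}/\sigma_{\mathbf j}$. If $s=\{0\}$, the latter terms sum to $O(J^3)$. In the remaining case, choose $l\in s\setminus\{0\}$ with $\gamma_l=\gamma_s$. Since $\sigma_{\mathbf j}\ge2^{j_l\gamma_s}$, their sum is at most
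$$cJ^{\#(s)+1}\sum_{j\ge0,\ 2^j\le J}2^{j(1-\gamma_s)}.$$
This proves (ii).

Part (iii) follows from (i), (ii) and the bound $\|\Pi_{\mathbf j}f\|_\infty\lesssim2^{|\mathbf j|/2}\|\Pi_{\mathbf j}f\|$, because $\mathcal J(J)$ has $O((\log J)^d)$ members. ∎

## 4. Proofs of theorems 2.1 and 2.2

### 4.1. Random inspection

The first inequality in (3.1) gives $\int\delta^2d\mu\lesssim\int\varphi^2d\mu$. Gronwall's inequality turns the second into
$$\varphi(t)\lesssim\delta(t)+\int_0^t\delta(u)\,du,$$
which gives the reverse bound. This proves theorem 2.1.

The rows of $P_{\mathbf a}(t)$ for absorbing states do not depend on $\mathbf a$. By condition 1(iii), $\|\Psi(\mathbf a)-\Psi(\mathbf b)\|_P^2$ is therefore at least a constant times $\int\delta^2d\mu$ in design I, $\sum_j\delta(t_j)^2$ in design II, and $\delta(1)^2$ in design III. Theorem 2.2 for design I now follows from theorem 2.1 and (3.6).

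For the other two designs, write
$$\bar f(t,\mathbf z)=E\{f(t,\mathbf X(0))\mid\mathbf Z=\mathbf z\},\qquad f^\perp=f-\bar f .$$
Conditioning on $\mathbf Z$ shows that
$$\varphi_f^2=\varphi_{\bar f}^2+\varphi_{f^\perp}^2,\qquad\text{so that }\ \|\bar f\|_*\le\|f\|_* .\tag{4.1}$$

### 4.2. Fixed waves

Let $1_t$ be the indicator that duration is at most $t$. The next lemma says that the integral up to one time controls the integrals up to earlier times.

**Lemma 4.1**
*In design II, let $f=e^a-e^b$, where $a$ and $b$ are corresponding constituents of two members of $\Theta$. Then $\|f1_t\|_*\lesssim\varphi_f(t)$, uniformly in $t\in\mathcal T$.*

*Proof.* Functions of $\mathbf z$ lie in the kernel of $A$. By condition 3, $A\ge1/M$ on their orthogonal complement. The Fourier transform of $e^{-\beta|u|}$ is $2\beta/(\beta^2+\xi^2)$, and
$$\frac{1+\beta}{(1+\beta)^2+\xi^2}\le(1+M)\frac\beta{\beta^2+\xi^2},\qquad\beta\ge1/M.$$
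The spectral theorem and (3.3) therefore give
$$\|f^\perp1_t\|_*^2\lesssim\int_0^t\!\!\int_0^t\langle f_r^\perp,e^{-|u-r|A}f_u^\perp\rangle_\rho\,dr\,du=\varphi_{f^\perp}(t)^2\le\varphi_f(t)^2.\tag{4.2}$$

To recover $\bar f$, put $v=1/\int_0^1e^{\theta a+(1-\theta)b}\,d\theta$, so that $a-b=vf$. No member of $\mathcal S$ contains both $0$ and $1$. Hence
$$k(\mathbf z)=\int(x_1-\tfrac12)(a-b)(u,\mathbf x',\mathbf z)\,d\mathbf x'$$
does not depend on $u$. Set
$$W(u,\mathbf z)=\int(x_1-\tfrac12)v\,d\mathbf x'=\tfrac12\int x_1(1-x_1)\,\partial_1v\,d\mathbf x'.$$
This function is Lipschitz. By the monotonicity assumption, it has constant sign and is bounded away from zero.

Substituting $a-b=v\bar f+vf^\perp$ in the definition of $k$ gives
$$\frac kW=\bar f+\bar h,\qquad\text{where }\ h=\frac{(x_1-\frac12)v}{W\rho(\mathbf x'\mid\mathbf z)}\,f^\perp$$
and $\rho(\mathbf x'\mid\mathbf z)$ is the conditional density. By (4.1), (3.4) and (4.2), $\|\bar h1_t\|_*\lesssim\varphi_f(t)$.

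For each $\mathbf z$, the function $k/W$ has constant sign in $u$. Thus $\varphi_{k/W}$ is non-decreasing, and
$$\|(k/W)1_t\|_*\le\sqrt2\,\varphi_{k/W}(t)\le\sqrt2\,\{\varphi_{\bar f}(t)+\|\bar h1_t\|_*\}\lesssim\varphi_f(t).$$
The lemma follows because $f=f^\perp+k/W-\bar h$. ∎

Sum the squares of these inequalities over the constituents to get $\int_0^t\varphi^2\lesssim\varphi(t)^2$. The Cauchy–Schwarz inequality and (3.1) now yield
$$\Phi(t_j)-\Phi(t_{j-1})\le c_0\Delta_0^{1/2}\{\delta(t_j)+\Phi(t_j)\},$$
where $c_0$ does not depend on the inspection times. Choose $\Delta_0$ so that $c_0\Delta_0^{1/2}\le1/2$. Then $\Phi(t_j)\le2\Phi(t_{j-1})+\delta(t_j)$, and so $\Phi(1)\le2^m\sum_j\delta(t_j)$. Another application of lemma 4.1 and (3.1) gives
$$\|e^{\mathbf a}-e^{\mathbf b}\|_*\lesssim\varphi(1)\lesssim2^m\sum_j\delta(t_j).$$
With (3.6), this proves theorem 2.2 for design II.

In the survival model, the probability of no transition by time $1$ is $\exp\{-\int_0^1e^{a(u,\mathbf X(u))}du\}$. Hence $\varphi(1)\lesssim\delta(1)$ directly, and no bound on the spacings is needed.

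### 4.3. One fixed inspection

Put $\epsilon=\delta(1)$. By theorem 2.1 and (3.6), it suffices to prove that $\int\delta^2d\mu\lesssim\epsilon^2$.

Let $P_{\mathbf a}(r,t)$ be the conditional transition matrix from time $r$ to time $t$. It solves $\partial_tP=PQ_{\mathbf a}(\mathbf X(t))$, so both it and its inverse are bounded. Set $\Gamma_t=P_{\mathbf b}(t)^{-1}P_{\mathbf a}(t)$. Then $\Gamma_0=I$ and
$$\Gamma_t'=\mathcal L(\mathbf X(t))\Gamma_t,\qquad\text{where }\ \mathcal L(\mathbf x)\Gamma=\Gamma Q_{\mathbf a}(\mathbf x)-Q_{\mathbf b}(\mathbf x)\Gamma .$$
We show in turn that $\Gamma_t$ is close to a function of $\mathbf X(t)$, to a function of $\mathbf Z$, and to $I$.

*Step 1.* We have
$$\Gamma_t-P_{\mathbf b}(t,1)P_{\mathbf a}(t,1)^{-1}=P_{\mathbf b}(t)^{-1}\{P_{\mathbf a}(1)-P_{\mathbf b}(1)\}P_{\mathbf a}(t,1)^{-1}.$$
Take conditional expectations given the covariate path up to time $t$. The matrix $\Gamma_t$ is unchanged. By the Markov property, the second term on the left becomes a function of $\mathbf X(t)$. Hence, with $g_t(\mathbf x)=E(\Gamma_t\mid\mathbf X(t)=\mathbf x)$ and $\zeta_t=\Gamma_t-g_t(\mathbf X(t))$,
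$$\|\zeta_t\|_P\lesssim\epsilon,\qquad t\in\mathcal T.\tag{4.3}$$

*Step 2.* Condition the integral equation for $\Gamma_t$ on $\mathbf X(t)$. The Markov property and condition 2 give, entry by entry,
$$g_t=I+\int_0^te^{-(t-r)A}(\mathcal Lg_r)\,dr .$$
The spectral theorem gives the energy identity for this equation:
$$\|g_1\|_\rho^2-|I|^2=-2\int_0^1\mathcal E(g_t)\,dt+2\int_0^1\langle g_t,\mathcal Lg_t\rangle_\rho\,dt .$$
Write a dot for the Euclidean inner product of matrices. Since $E(\zeta_t\mid\mathbf X(t))=0$, we also have
$$\|\Gamma_1\|_P^2-|I|^2=2\int_0^1\langle g_t,\mathcal Lg_t\rangle_\rho\,dt+2\int_0^1E\{\zeta_t\cdot\mathcal L(\mathbf X(t))\zeta_t\}\,dt .$$
The two left sides differ by $\|\zeta_1\|_P^2$. Subtracting and using (4.3), we obtain $\int_0^1\mathcal E(g_t)\,dt\lesssim\epsilon^2$.

Set $\bar\Gamma_t=E(\Gamma_t\mid\mathbf Z)$. Condition 3 and (4.3), together with $\|\Gamma_1-I\|_P\lesssim\epsilon$ for the atom of $\mu$, imply that
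$$\int\|\Gamma_t-\bar\Gamma_t\|_P^2\,\mu(dt)\lesssim\epsilon^2 .$$
Let $\bar{\mathcal L}=E\{\mathcal L(\mathbf X(0))\mid\mathbf Z\}$. Then
$$\bar\Gamma_t'=\bar{\mathcal L}\bar\Gamma_t+E\{\mathcal L(\mathbf X(t))(\Gamma_t-\bar\Gamma_t)\mid\mathbf Z\}.$$
Compare this with $\Gamma_t^0=e^{t\bar{\mathcal L}}I=e^{-t\bar Q_{\mathbf b}}e^{t\bar Q_{\mathbf a}}$. Variation of constants gives $\sup_t\|\bar\Gamma_t-\Gamma_t^0\|_P\lesssim\epsilon$. Therefore
$$\int\|\Gamma_t-\Gamma_t^0\|_P^2\,\mu(dt)\lesssim\epsilon^2.\tag{4.4}$$

*Step 3.* Put $h(t,\mathbf x)=\{\mathcal L(\mathbf x)-\bar{\mathcal L}(\mathbf z)\}\Gamma_t^0(\mathbf z)$. Then
$$\int_0^th(r,\mathbf X(r))\,dr=\Gamma_t-\Gamma_t^0-\int_0^t\mathcal L(\mathbf X(r))(\Gamma_r-\Gamma_r^0)\,dr,$$
so $\|h\|_*\lesssim\epsilon$ by (4.4).

Let $q$ be an entry of $Q_{\mathbf a}$, and set $u=\overline{qh}$. By (3.4) and (4.1), $\|u\|_*\lesssim\epsilon$. Explicitly,
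$$u(t)=\Gamma_t^0V_{\mathbf a}-V_{\mathbf b}\Gamma_t^0,\qquad V_{\mathbf a}=\overline{qQ_{\mathbf a}^\perp},\quad V_{\mathbf b}=\overline{qQ_{\mathbf b}^\perp}.$$
Fix $\mathbf z$. By the Cayley–Hamilton theorem for $\bar{\mathcal L}$, each entry of $u$ solves a monic linear differential equation of order $K^2$ with bounded constant coefficients. For all such solutions,
$$|u(0)|^2+|u'(0)|^2\lesssim\int\Big|\int_0^tu(r)\,dr\Big|^2\mu(dt).$$
Indeed, the right side is continuous and positive on the compact set of bounded coefficient vectors and unit vectors of initial data.

Let $D=\bar Q_{\mathbf a}-\bar Q_{\mathbf b}$. Since $u(0)=V_{\mathbf a}-V_{\mathbf b}$ and $u'(0)=DV_{\mathbf a}-V_{\mathbf b}D$, we have $[D,V_{\mathbf a}]=u'(0)-u(0)D$. Thus $\|[D,V_{\mathbf a}]\|_P\lesssim\epsilon$ for every entry $q$.

Now use (2.1) and the bounds on $\rho$, and expand $Q_{\mathbf a}$ in its entries:
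$$|D|^2\lesssim E\big(|[D,Q_{\mathbf a}^\perp]|^2\mid\mathbf Z\big)=E\big([D,Q_{\mathbf a}]\cdot[D,Q_{\mathbf a}^\perp]\mid\mathbf Z\big)\lesssim|D|\sum_q\big|[D,\overline{qQ_{\mathbf a}^\perp}]\big| .$$
It follows that $\|D\|_P\lesssim\epsilon$. Finally, $|\Gamma_t^0-I|\lesssim|D|$ and $\delta(t)\lesssim\|\Gamma_t-I\|_P$. Together with (4.4), these bounds give $\int\delta^2d\mu\lesssim\epsilon^2$. The proof of theorem 2.2 is complete. ∎

## 5. Proof of theorem 2.3

The weights $\kappa_{\mathbf j}$ can vary greatly within $G_J$, and the sharp rate depends on their sum $N_J$. To attain it, we first locate $\boldsymbol\alpha$ roughly. We then take a fixed number of Gauss–Newton steps in a space larger than $G_J$, projecting each correction onto $G_J$.

Since $2p(p-1)>d$, we can choose $\eta>0$ with $1+\eta<2p^2/(2p+d)$. Choose powers of two $J\le J'$ with
$$J\asymp(n/L_n)^{1/(2p+d^*)},\qquad J'\asymp J^{1+1/p}.$$
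Then $N_J/n\lesssim J^{-2p}$ and $n=J^{2p+d^*+o(1)}$. Put $i_0=\lceil p/\eta\rceil$, and split the sample into $i_0+1$ parts of nearly equal size. We may assume that $n$ is large. The set $\Theta$ is compact in the sup norm, and the minimizers below are chosen measurably.

### 5.1. Linearization

**Lemma 5.1**
*For $\mathbf b\in\Theta$ and bounded $\mathbf h$, the derivative $\dot\Psi_{\mathbf b}\mathbf h=\partial_\theta\Psi(\mathbf b+\theta\mathbf h)|_{\theta=0}$ exists and is linear in $\mathbf h$. It satisfies $|\dot\Psi_{\mathbf b}\mathbf h|\lesssim\|\mathbf h\|_\infty$ and $\|\dot\Psi_{\mathbf b}\mathbf h\|_P\lesssim\|\mathbf h\|$. If $\|\mathbf h\|_\infty\le2M$, then*
$$\|\Psi(\mathbf b+\mathbf h)-\Psi(\mathbf b)-\dot\Psi_{\mathbf b}\mathbf h\|_P\lesssim\|\mathbf h\|_\infty\|\mathbf h\|.\tag{5.1}$$
*If the constituents of $\mathbf h$ lie in $G_{J'}$, then*
$$\|\mathbf h\|_*\lesssim\|\dot\Psi_{\mathbf b}\mathbf h\|_P.\tag{5.2}$$

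*Proof.* Work conditionally on $U$, under the parameter $\mathbf b+\theta\mathbf h$ with $\|\theta\mathbf h\|_\infty\le2M$. Let $\xi$ and $-\iota$ be the first two derivatives in $\theta$ of the log-likelihood of the complete history on $\mathcal T$. Thus $\iota$ is the integral of $\sum_yh_{wy}^2\exp(b_{wy}+\theta h_{wy})$ along the history.

The number of transitions is dominated by a Poisson variable, so we may differentiate under the expectation. This gives
$$\partial_\theta\Psi=E(R\xi\mid U),\qquad\partial_\theta^2\Psi=E\{R(\xi^2-\iota)\mid U\},\qquad E(\xi^2\mid U)=E(\iota\mid U).$$
The conditional mean measure of $T_1,T_2,\dots$ has a bounded density. Hence $E(\iota\mid U)\lesssim\tau$, where
$$\tau=\int_0^1|\mathbf h(t,\mathbf X(t))|^2dt+\int_0^1\!\!\int_0^t|\mathbf h(t-r,\mathbf X(t))|^2\,dr\,dt .$$
Now $\tau\lesssim\|\mathbf h\|_\infty^2$ and $E\tau\lesssim\|\mathbf h\|^2$. The bounds $|\partial_\theta\Psi|^2\lesssim\tau$ and $|\partial_\theta^2\Psi|\lesssim\tau$ give all assertions except (5.2).

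For (5.2), note that $\mathbf b+\theta\mathbf h\in\Theta(2M)$ when $\theta$ is small. Apply theorem 2.2 to this point and $\mathbf b$, divide by $|\theta|$, and let $\theta\to0$. ∎

### 5.2. Preliminary estimate

Set $\epsilon_n=n^{-p/(2p+d)}$. The Lebesgue ANOVA components of a member of $\Theta$ are signed sums of its partial averages. They are therefore functions of at most $d$ variables with bounded Hölder norm of order $p$. By the entropy bound of Kolmogorov & Tikhomirov (1961), $\Theta$ contains a sup-norm $\epsilon_n$-net whose log-cardinality is $\lesssim\epsilon_n^{-d/p}=n\epsilon_n^2$.

Let $\tilde{\boldsymbol\alpha}$ minimize the sum of $|R-\Psi(\mathbf a)|^2$ over this net, using the first part of the sample.

**Lemma 5.2**
*With probability at least $1-2\exp(-n\epsilon_n^2)$, we have $\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\le J^{-1-\eta}$.*

*Proof.* The variable $|R-\Psi(\mathbf a)|^2-|R-\Psi(\boldsymbol\alpha)|^2$ is bounded. Its mean is $\|\Psi(\mathbf a)-\Psi(\boldsymbol\alpha)\|_P^2$, and its variance is at most a constant times its mean. Apply Bernstein's inequality and a union bound. With the stated probability, for every $\mathbf a$ in the net, the sample average differs from the mean by at most half the mean plus $c\epsilon_n^2$.

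By lemma 5.1, some point of the net has mean $\lesssim\epsilon_n^2$. Hence $\|\Psi(\tilde{\boldsymbol\alpha})-\Psi(\boldsymbol\alpha)\|_P\lesssim\epsilon_n$, and theorem 2.2 gives $\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_*\lesssim\epsilon_n$.

Take a power of two $J_1\asymp\epsilon_n^{-2/(2p+d^*)}$. By (3.7) and lemma 3.3(iii),
$$\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\lesssim J_1^{-p}+J_1^{d^*/2+o(1)}\epsilon_n=J^{-2p^2/(2p+d)+o(1)}.$$
The choice of $\eta$ completes the proof. ∎

### 5.3. Refinement

Set $\Theta_n=\{\mathbf a\in\Theta:\|\mathbf a-\tilde{\boldsymbol\alpha}\|_\infty\le J^{-1-\eta}\}$. Given $\mathbf b\in\Theta_n$, take a fresh part of the sample, with empirical norm $\|\cdot\|_n$. Let $\hat{\mathbf h}$ minimize
$$\|R-\Psi(\mathbf b)-\dot\Psi_{\mathbf b}\mathbf h\|_n$$
over arrays with constituents in $G_{J'}$. Let $\mathbf b^+$ be a point of $\Theta_n$ closest in $L_2$ to $\mathbf b+\Pi^J\hat{\mathbf h}$. Starting from $\tilde{\boldsymbol\alpha}$, perform this update $i_0$ times, and call the result $\hat{\boldsymbol\alpha}_n$.

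**Lemma 5.3**
*Conditionally on the earlier parts of the sample, and on the event in lemma 5.2,*
$$E\|\mathbf b^+-\boldsymbol\alpha\|^2\lesssim J^{-2p}+J^{-2\eta}\|\mathbf b-\boldsymbol\alpha\|^2 .$$

*Proof.* Lemmas 5.1 and 3.3(iii) show that, for arrays with constituents in $G_{J'}$,
$$|\dot\Psi_{\mathbf b}\mathbf h|^2\le\Lambda\|\dot\Psi_{\mathbf b}\mathbf h\|_P^2,\qquad\Lambda=(J')^{d^*+o(1)}.$$
We use the matrix Chernoff bound (Tropp, 2012, th. 1.1). Consider $n'$ independent positive semidefinite matrices of order $N$, each with mean $I$ and operator norm at most $\Lambda$. The probability that their average has an eigenvalue below $1/2$ is at most $N\exp\{-n'/(8\Lambda)\}$.

Here $n/\Lambda=J^{2p-d^*/p+o(1)}$ grows like a power of $n$, because $d^*\le d+2<2p^2$. Thus, outside an event whose probability is smaller than any power of $1/n$,
$$\|\dot\Psi_{\mathbf b}\mathbf h\|_n^2\ge\tfrac12\|\dot\Psi_{\mathbf b}\mathbf h\|_P^2\gtrsim\|\mathbf h\|_*^2\tag{5.3}$$
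for all these $\mathbf h$. The exceptional event depends only on the values of $U$ in the fresh part. It contributes negligibly to the risk because $\Theta$ is bounded, so assume that (5.3) holds.

Put $\mathbf h_0=\Pi^{J'}(\boldsymbol\alpha-\mathbf b)$ and $r=\Psi(\boldsymbol\alpha)-\Psi(\mathbf b)-\dot\Psi_{\mathbf b}\mathbf h_0$. Both $\boldsymbol\alpha$ and $\mathbf b$ belong to $\Theta_n$. Hence lemma 5.1 and (3.7) give
$$\|r\|_P\lesssim J^{-1-\eta}\|\mathbf b-\boldsymbol\alpha\|+J^{-p-1}.\tag{5.4}$$
By linearity, $\hat{\mathbf h}=\mathbf h_0+\mathbf h_1+\mathbf h_2$, where $\mathbf h_1$ and $\mathbf h_2$ are the least squares fits to $r$ and to $R-\Psi(\boldsymbol\alpha)$.

For the first fit, lemma 3.3(i) and (5.3) yield
$$\|\Pi^J\mathbf h_1\|\lesssim J\|\mathbf h_1\|_*\lesssim J\|\dot\Psi_{\mathbf b}\mathbf h_1\|_n\le J\|r\|_n.\tag{5.5}$$

For the second fit, condition on the values of $U$. The errors $R-\Psi(\boldsymbol\alpha)$ are then independent, centred and bounded. Let $\mathbf g$ be an array of unit norm with constituents in $W_{\mathbf j}$, where $\mathbf j\in\mathcal J(J)$. The variance formula for linear least squares, followed by (5.3) and lemma 3.3(i), gives
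$$E\langle\mathbf g,\mathbf h_2\rangle^2\lesssim\frac1n\sup_{\mathbf h}\frac{\langle\mathbf g,\mathbf h\rangle^2}{\|\dot\Psi_{\mathbf b}\mathbf h\|_n^2}\lesssim\frac{\kappa_{\mathbf j}}n .$$
Summing over orthonormal bases of these spaces, we obtain
$$E\|\Pi^J\mathbf h_2\|^2\lesssim N_J/n\lesssim J^{-2p}.\tag{5.6}$$

Finally, $\boldsymbol\alpha\in\Theta_n$ and $\Pi^J\mathbf h_0=\Pi^J(\boldsymbol\alpha-\mathbf b)$. By (3.7),
$$\|\mathbf b^+-\boldsymbol\alpha\|\le2\|\mathbf b+\Pi^J\hat{\mathbf h}-\boldsymbol\alpha\|\lesssim J^{-p}+\|\Pi^J\mathbf h_1\|+\|\Pi^J\mathbf h_2\|.$$
The lemma follows from (5.4)–(5.6), since $E\|r\|_n^2=\|r\|_P^2$. ∎

Iterate lemma 5.3 and use lemma 5.2. This gives
$$E\|\hat{\boldsymbol\alpha}_n-\boldsymbol\alpha\|^2\lesssim J^{-2p}+J^{-2\eta i_0}+\exp(-n\epsilon_n^2)\lesssim J^{-2p},$$
which proves theorem 2.3. ∎

## 6. Proof of theorem 2.4

Fix $\boldsymbol\alpha^0\in\Theta(M/2)$, a pair in $\mathcal D$, and a set $s\in\mathcal S$ with $d(s)=d^*$. Choose an interval $\mathcal I\subset(1/2,1)$ that contains no fixed inspection time. Let $\chi$ be a non-zero smooth function with compact support in $(0,1)$ and integral zero.

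For large $J$, place $N\asymp J^{\#(s)}$ disjoint cubes of side $1/J$ in $\mathcal I^s$. To the cube with lower corner $(\xi_l)$, attach the function
$$h=c_1J^{-p}\prod_{l\in s}\chi\{J(x_l-\xi_l)\},\qquad\|h\|^2\asymp J^{-2p-\#(s)}.$$
Add any subset of these functions to the chosen constituent of $\boldsymbol\alpha^0$. If the constant $c_1$ is small enough, all $2^N$ resulting arrays belong to $\Theta$.

Let $\mathbf a$ and $\mathbf b$ be two of them that differ in a single $h$. The only non-zero constituent of $e^{\mathbf a}-e^{\mathbf b}$ has the form $vh$, with $\|v\|_{\rm Lip}\lesssim1$. Let $\mathcal K$ be the Kullback–Leibler divergence between their laws for one subject, when $U$ and the record are observed. This divergence is at most the expected conditional chi-squared divergence. We claim that
$$\mathcal K\lesssim J^{-2p-d^*}.\tag{6.1}$$
Since $\chi$ has integral zero, integration by parts and lemma 3.1(iii) give
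$$\|h_t\|_-^2\lesssim J^{-\gamma_s}\|h_t\|^2.\tag{6.2}$$
For $s=\{0\}$ this inequality is immediate.

Suppose first that $0\notin s$. By (3.4), (3.3) and (6.2),
$$\varphi(t)^2\le\|vh1_t\|_*^2\lesssim\int_0^t\|h_u\|_-^2\,du\lesssim tJ^{-2p-d^*}.$$
For fixed inspection times, (3.2) now gives (6.1). For one inspection at time $t$, the right side of (3.2) is $t^{-1}\{\varphi(t)+\Phi(t)/t\}^2\lesssim J^{-2p-d^*}$. Integrating against $M\mu$ gives (6.1) in design I.

Suppose next that $0\in s$. The primitive $\tilde h_t=\int_0^th_u\,du$ vanishes at $t=0$ and $t=1$, and $\|\tilde h\|\lesssim J^{-1}\|h\|$. By lemma 3.1(ii), $\|\tilde h_t\|_+^2\lesssim J^{\gamma_s}\|\tilde h_t\|^2$. We can bound $\langle h,g\rangle$ in (3.3) directly, or after writing it as $-\langle\tilde h,\partial_tg\rangle$. Hence
$$\|h\|_*^2\lesssim\min\Big\{\int\|h_t\|_-^2dt,\ \int\|\tilde h_t\|_+^2dt\Big\}\lesssim\min(J^{-\gamma_s},J^{\gamma_s-2})\|h\|^2\asymp J^{-2p-d^*}.$$
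By (3.4), $\int\varphi^2d\mu$ obeys the same bound.

The function $\varphi$ is zero to the left of $\mathcal I$ and equals $\varphi(1)$ to its right. For fixed inspection times, each $\varphi(t_j)$ is therefore $0$ or $\varphi(1)$, and (3.2) gives (6.1). For one inspection at time $t$, the right side of (3.2) vanishes if $t\le1/2$ and is $\lesssim\varphi(t)^2+\Phi(1)^2$ otherwise. Integration against $M\mu$ completes the proof of (6.1).

Choose $J\asymp n^{1/(2p+d^*)}$ so that $n\mathcal K\le1$ for all neighbouring pairs. By Assouad's lemma (Tsybakov, 2009, th. 2.12), every estimate of a vertex of $\{0,1\}^N$ then has maximal expected Hamming loss at least a constant times $N$. Since the functions $h$ have disjoint supports, the maximal squared $L_2$ risk is at least a constant times $N\|h\|^2\asymp J^{-2p}$. This proves theorem 2.4. ∎

## Appendix

*Proof of proposition 3.1.* Put $f=e^{\mathbf a}-e^{\mathbf b}$ and $\lambda^\theta=e^{\mathbf b}+\theta f$ for $0\le\theta\le1$. For $r\le t$, define
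$$\ell_{wy}(r,t)=\lambda_{wy}^\theta(t-r,\mathbf X(t)),\qquad S_w(r,t)=\exp\Big\{-\sum_y\int_r^t\ell_{wy}(r,u)\,du\Big\},$$
$$F_{wy}(r,t)=\int_r^tf_{wy}(u-r,\mathbf X(u))\,du .$$
The functions $\ell_{wy}$ and $S_w$ are bounded away from zero and infinity. Also, $S_w$ is Lipschitz in both arguments, and $\ell_{wy}$ is Lipschitz in its first argument. All these bounds are uniform over $\theta$ and the covariate path. By stationarity,
$$\sum_{w,y}\|F_{wy}(r,t)\|_P^2=\varphi(t-r)^2.\tag{A.1}$$

Fix a record with states $y_0,\dots,y_k$ and counts $k_1,\dots,k_m$. Its transition times $u_1<\dots<u_k$ range over a product $\Omega$ of simplices, with volume
$$|\Omega|=\prod_j(t_j-t_{j-1})^{k_j}/k_j! .$$
Set $u_0=0$, $u_{k+1}=t_m$ and $\ell_\nu=\ell_{y_{\nu-1}y_\nu}(u_{\nu-1},u_\nu)$. Under the intensities $\lambda^\theta$, the probability of the record is
$$p_\omega=\int_\Omega q,\qquad q=\prod_{\nu=1}^k\ell_\nu\prod_{\nu=1}^{k+1}S_{y_{\nu-1}}(u_{\nu-1},u_\nu).$$
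In particular, $p_\omega\ge c^{-k-1}|\Omega|$. Differentiation gives
$$\partial_\theta p_\omega=-\sum_{\nu=1}^{k+1}\sum_y\int_\Omega qF_{y_{\nu-1}y}(u_{\nu-1},u_\nu)+\sum_{\nu=1}^k\int_\Omega\frac q{\ell_\nu}\,\frac\partial{\partial u_\nu}F_{y_{\nu-1}y_\nu}(u_{\nu-1},u_\nu).\tag{A.2}$$
For $k=0$, it follows that $\|p_\omega(\mathbf a)-p_\omega(\mathbf b)\|_P\lesssim\varphi(t_m)$.

Let $k\ge1$. The only factor of $q$ that evaluates $\mathbf X$ at $u_\nu$ is $\ell_\nu$. Hence $q/\ell_\nu$ is Lipschitz in $u_\nu$, with norm at most $c^k$. In the second sum of (A.2), integrate by parts in $u_\nu$. If the record assigns this transition to the $j$th interval, the end points are $\max(u_{\nu-1},t_{j-1})$ and $\min(u_{\nu+1},t_j)$.

We find that $|\partial_\theta p_\omega|$ is at most $c^k$ times a sum of $O(k)$ integrals of functions $|F_{wy}(r,t)|$. These integrals are of two kinds.

- *Interior terms* are taken over $\Omega$, with $(r,t)=(u_{\nu-1},u_\nu)$.
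- *Boundary terms* are taken over the region $\Omega'$ obtained by lowering $k_j$ by one. Here $r=u_{\nu-1}$, $t$ is one of the two end points, and $|\Omega'|\le k|\Omega|/\Delta$.

Under the uniform distribution on either region, the transition times form independent groups of uniform order statistics, one group for each interval. Every such order statistic has density at most $k/\Delta$, and so does every spacing between neighbours in one group. In each term, therefore, either $t-r$ has a density on $[0,t_m]$ bounded by $k/\Delta$, or $t=r$, or $(r,t)=(0,t_j)$ for some $j$. The last possibility arises only in boundary terms.

By (A.1) and Minkowski's inequality, an interior term has norm at most $|\Omega|k\Phi(t_m)/\Delta$. A boundary term has norm at most $|\Omega'|k\Phi(t_m)/\Delta$ or $|\Omega'|\varphi(t_j)$. Integrating over $\theta$ and enlarging $c$, we obtain
$$\|p_\omega(\mathbf a)-p_\omega(\mathbf b)\|_P\le\frac{c^k|\Omega|}\Delta\Big\{\sum_j\varphi(t_j)+\frac{\Phi(t_m)}\Delta\Big\}.\tag{A.3}$$
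Square this bound, divide by the lower bound on $p_\omega$, and sum over records. There are at most $K^{k+1}$ sequences of states with $k$ transitions, and the volumes for each sequence add up to $t_m^k/k!$. Since $\sum_{k\ge1}(ct_m)^k/k!\lesssim t_m$ and $t_m/\Delta^2\ge1$, inequality (3.2) follows.

To prove (3.1), take $m=1$ and $t_1=t$, so that $\Delta=t$ and $|\Omega|=t^k/k!$. If $k\ge2$, no boundary term has both arguments fixed. The term $\varphi(t)$ is then absent from (A.3), and
$$\|p_\omega(\mathbf a)-p_\omega(\mathbf b)\|_P\le c^k\Phi(t)/k! .$$
If $k=1$ and the record is $(w,y)$, the interior terms have norm $\lesssim\Phi(t)$. The only non-zero boundary term is $S_w(0,t)F_{wy}(0,t)$.

Summing these bounds over all records gives the first inequality in (3.1). For $(w,y)\in\mathcal D$, the record with no transition does not contribute to the $(w,y)$ entry. Hence
$$\Big\|\{P_{\mathbf a}(t)-P_{\mathbf b}(t)\}_{wy}-F_{wy}(0,t)\int_0^1S_w(0,t)\,d\theta\Big\|_P\lesssim\Phi(t).$$
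The integral over $\theta$ is bounded away from zero on every path. Summing over $\mathcal D$ and using (A.1) gives the second inequality in (3.1). ∎
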